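\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Simulated annealing finds asymptotically minimum feedback vertex sets of random $4$-regular graphs in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A feedback vertex set (FVS) is a set of vertices whose removal leaves a forest. Finding a minimum FVS is NP-hard already for graphs of maximum degree four. On a random $4$-regular graph with $N$ vertices the minimum size is $(1/3+o(1))N$, but the efficient algorithms analyzed so far miss this value by an extensive amount. We prove that for every $\varepsilon>0$ simulated annealing, followed by a local clean-up step, finds a FVS of size at most $(1/3+\varepsilon)N$ with high probability, in expected time $O_\varepsilon(N)$. On any graph of maximum degree four and sufficiently large girth, the same algorithm deletes each vertex with probability at most $1/3+\varepsilon$. We obtain these results from a theorem on spin models of edge orientations in every degree: on locally tree-like regular graphs, linear-time annealing approaches the replica-symmetric vertex statistics whenever reconstruction on the tree is impossible. For degree four we show that a softened form of Zhou's pointer model meets this condition all the way down to its ground states.
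\end{abstract}

\section{Introduction}

The feedback vertex set (FVS) problem asks for the fewest vertices whose deletion destroys all cycles of a graph. It is one of Karp's NP-complete problems \cite{Karp}, and on sparse random graphs it is essentially the problem of dismantling a network into small pieces \cite{JT,BDSZ}. It can be solved in polynomial time when all degrees are at most three \cite{UKG}, and it is NP-hard once degree four is allowed \cite{Rizzi}.

Zhou \cite{Zhou} made the problem accessible to statistical physics by letting every retained vertex point to at most one parent. He derived a replica-symmetric (RS) prediction for the minimum FVS size of random graphs, and found numerically that a message-passing algorithm comes very close to it. Simulated annealing performs comparably in experiments \cite{QZ}. Experiments, however, cannot decide whether a fast algorithm actually reaches the minimum density or stops slightly above it.

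For random cubic graphs a greedy method is optimal, as shown by Bau, Wormald and Zhou \cite{BWZ}. The first NP-hard degree is four. There the same authors conjectured a minimum density of $1/3$, and the cavity method gives the same value \cite{GS}. Delcourt and Postle \cite{DP} proved that random $4$-regular graphs of suitable order decompose into $3$-stars, and Lichev and Mitsche \cite{LM} established the density $1/3$. These are existence results. The greedy algorithm of \cite{BWZ} reaches density about $0.379$ (see \cite{HW1,HW2} for graphs of large girth). The best analyzed algorithm that we know of, due to Schmidt, Pfister and Zdeborov\'a \cite{SPZ}, reaches about $0.338$.

In this work we close the gap. For every $\varepsilon>0$, simulated annealing with a bounded mean number of updates per edge, followed by a local clean-up, reaches density at most $1/3+\varepsilon$ on random $4$-regular graphs. The guarantee holds vertex by vertex on every graph of maximum degree four and large enough girth. The proof does not use \cite{DP} or \cite{LM}.

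The main tool holds in every degree. It is widely believed that slow annealing on a random graph stays in equilibrium until the dynamical transition \cite{KZ}, which is the threshold for reconstruction on the tree \cite{MM}. Rigorous links between reconstruction and relaxation are known for dynamics started in equilibrium \cite{MS}. An annealing run of linear length is not in equilibrium, and its errors could accumulate. We prove that they do not, for spin models whose variables are the directions of the edges.

Several ideas in the proof have earlier sources. That long runs of Glauber dynamics are locally Gibbsian goes back to Holley \cite{Holley}; see \cite{Shriver,LMRRW} for recent versions. Controlling relative entropy by a Gronwall argument is Yau's method \cite{Yau}. The key new step is a stability estimate: on a random regular graph the RS solution is isolated among \emph{all} approximate solutions of the belief propagation equations, including those concentrated on a small part of the graph.

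Section~\ref{sec:fvs} states the result on feedback vertex sets. Section~\ref{sec:model} defines the spin model and states the annealing theorem. Section~\ref{sec:rs} analyzes the RS solution, and section~\ref{sec:sa} analyzes the dynamics and completes the proofs. Section~\ref{sec:end} discusses what remains open.

\section{The feedback vertex set problem in degree four}
\label{sec:fvs}

Let $G$ be a simple graph with $N$ vertices. A vertex set $\Gamma$ is a FVS if $G-\Gamma$ is a forest. If $G$ is $4$-regular and $G-\Gamma$ is a nonempty forest, counting its edges gives $2N-4|\Gamma|\le N-|\Gamma|-1$. Hence every FVS of a $4$-regular graph satisfies
\begin{equation}\label{eq:lower}
|\Gamma|\ge (N+1)/3 .
\end{equation}
We call a vertex \emph{$g$-tree-like} if the vertices within distance $g$ of it induce a tree. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$. In running times, arithmetic operations and random choices have unit cost.

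\begin{theorem}\label{thm:fvs}
For every $\varepsilon\in(0,1)$ there are an integer $g$ and a randomized algorithm which, on any graph $G$ with $N$ vertices and maximum degree at most four, runs in expected time $O_\varepsilon(N)$ and outputs a FVS $\Gamma$ with the following properties.
\begin{enumerate}
\item[(a)] Every component of $G-\Gamma$ has at most $4^g$ vertices.
\item[(b)] $\Pr(v\in\Gamma)\le 1/3+\varepsilon$ for every $g$-tree-like vertex $v$.
\item[(c)] If $G$ is a uniformly random $4$-regular graph, then $|\Gamma|\le(1/3+\varepsilon)N$ w.h.p.
\end{enumerate}
\end{theorem}

By (\ref{eq:lower}) the constant $1/3$ is optimal. Part (b) also covers weights: if the girth exceeds $2g+1$, then for any nonnegative vertex weights $\Gamma$ carries on average at most a fraction $1/3+\varepsilon$ of the total weight.

We use three known facts about the uniformly random $K$-regular graph, for fixed $K\ge3$.
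\begin{enumerate}
\item[(R1)] For fixed $g$, the expected number of vertices that are not $g$-tree-like is bounded. The graph can be generated by pairing $KN$ half-edges uniformly and conditioning on simplicity, an event of probability bounded away from zero \cite{Wormald}.
\item[(R2)] For every $\xi>0$ there is $\alpha>0$ such that w.h.p.\ every set of $n\le\alpha N$ vertices spans at most $(1+\xi)n$ edges \cite{JT}.
\item[(R3)] W.h.p.\ all adjacency eigenvalues other than the largest one, $K$, have absolute value at most $2\sqrt{K-1}+o(1)$ \cite{Friedman,Bordenave}.
\end{enumerate}
The first two facts have the following consequence.
\begin{enumerate}
\item[(R4)] For every $\xi>0$ there is $\alpha>0$ such that w.h.p.\ every set $W$ of at most $\alpha N$ edges contains a forest $F$ with $|W\setminus F|\le \xi|W|+\ln N$.
\end{enumerate}
To see this, apply (R2) with $\xi/4$. A spanning tree of a component of $W$ with $n$ vertices omits at most $\xi n/4+1$ edges. If $n\ge4/\xi$ this is at most $\xi n/2$, and $W$ touches at most $2|W|$ vertices. A smaller component loses at most one edge, and only if it contains a cycle shorter than $4/\xi$. By (R1) there are w.h.p.\ at most $\ln N$ such components.

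\section{Spin model}
\label{sec:model}

Fix $K\ge3$ and put $b=K-1$. Each edge consists of two half-edges $h$ and $\bar h$. We describe an orientation of the edges by spins: $\sigma_h=+1$ if the edge points away from the vertex of $h$, and $\sigma_h=-1$ otherwise. Thus $\sigma_{\bar h}=-\sigma_h$. The \emph{pattern} $\sigma_v\in\{\pm1\}^K$ of a vertex of degree $K$ lists the spins of its half-edges.

A probability law $\pi$ on patterns is \emph{balanced} if it is invariant under permutations of the coordinates and each coordinate has mean zero. For $0\le s\le 1$ we define the balanced law
\begin{equation}
\pi_s=s\,\pi+(1-s)\,2^{-K}.
\end{equation}
For $s<1$ and a graph $G$ of maximum degree at most $K$, the Gibbs measure on orientations is
\begin{equation}\label{eq:gibbs}
\mu_{G,s}(\sigma)\ \propto \prod_{v:\ \deg v=K}\pi_s(\sigma_v).
\end{equation}
The value $s=0$ is infinite temperature, and increasing $s$ cools the system.

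For the FVS problem we take $K=4$ and the \emph{claw law} $\chi$. It gives probability $1/3$ to the pattern with four outgoing edges, and $1/6$ to each of the four patterns with exactly one outgoing edge. This law is balanced. Orientations that use only these patterns are the $3$-star decompositions of \cite{DP}. They are also solutions of Zhou's model \cite{Zhou}: a vertex of out-degree one is occupied and points to its parent, and a vertex of out-degree four is un-occupied. The measure (\ref{eq:gibbs}) allows the other patterns at a finite cost.

A \emph{schedule} is a finite list $(s_1,t_1),\dots,(s_J,t_J)$ with $0\le s_1<\dots<s_J<1$ and $t_j\ge0$. Simulated annealing with this schedule is the following procedure.
\begin{enumerate}
\item[(0)] Orient the edges independently and uniformly at random.
\item[(1)] For $j=1,\dots,J$, run the heat-bath dynamics of $\mu_{G,s_j}$ for time $t_j$. That is, each edge has a Poisson clock of rate one, and at each ring its direction is resampled from $\mu_{G,s_j}$ given all other edges.
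\end{enumerate}
Stage $j$ amounts to a Poisson number of updates of uniformly chosen edges, with mean at most $KNt_j/2$. A fixed schedule therefore takes linear expected time.

A balanced law $\pi$ defines a random orientation of the infinite $K$-regular tree, the \emph{tree process} of $\pi$. The pattern of a root is drawn from $\pi$. Moving outwards, each further pattern is drawn from $\pi$ conditioned on the spin of the half-edge that faces the root.

The \emph{branch} of a half-edge $h$ at a vertex $v$ is arranged in levels. The edge of $h$ is level $0$, the other $b$ edges at $v$ form level $1$, the $b^2$ edges beyond them form level $2$, and so on. Let $\tau_R(\pi)$ be the total variation distance between the laws of level $R$ given $\sigma_h=+1$ and given $\sigma_h=-1$. We call $\pi$ \emph{non-reconstructible} if $\tau_R(\pi)\to0$ as $R\to\infty$.

\begin{theorem}\label{thm:sa}
Let $K\ge3$, and let $\pi$ be balanced and non-reconstructible. For every $\varepsilon\in(0,1)$ there are a schedule and an integer $g$, depending only on $\pi$ and $\varepsilon$, with the following property. Let $G$ have maximum degree at most $K$. Let $v$ be a $g$-tree-like vertex such that all vertices at distance less than $g$ from $v$ have degree $K$. Then the law of $\sigma_v$ at the end of simulated annealing is within $\varepsilon$ of $\pi$ in $\ell^1$.
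\end{theorem}

\section{Replica-symmetric mean field theory}
\label{sec:rs}

We write a pattern as $(\sigma_0,\sigma_1,\dots,\sigma_b)$ and put $c=\E_\pi[\sigma_0\sigma_1]$. The variance of the sum of the spins is $K(1+bc)$, so $c\ge-1/b$. The second assertion of the next lemma is the Kesten--Stigum bound \cite{KS}.

\begin{lemma}\label{lem:ks}
For balanced $\pi$ we have $\tau_R(\pi_s)\le\tau_R(\pi)$. If $\pi$ is non-reconstructible, then $bc^2\le1$.
\end{lemma}

\begin{proof}
The tree process of $\pi_s$ can be generated by declaring each vertex neutral with probability $1-s$, independently. A neutral vertex draws its $b$ new spins uniformly, and the other vertices use $\pi$. Level $R$ of this process is obtained from level $R$ of the tree process of $\pi$ by replacing the parts below neutral vertices with independent samples. This operation cannot increase total variation distance.

For $R\ge1$ let $Z_R$ be the sum, over the edges of level $R$, of the spin at the end nearer to $h$. Put $Z_0=-\sigma_h$. Given the levels up to $R$, the variable $Z_{R+1}$ has mean $-bcZ_R$ and variance at most $b^{R+2}$. If $bc^2>1$, the martingale $M_R=Z_R/(-bc)^R$ is therefore bounded in $L^2$. Writing $\E_\pm$ for expectation given $\sigma_h=\pm1$, the Cauchy--Schwarz inequality gives
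\[
4=(\E_+M_R-\E_-M_R)^2\le 2\tau_R(\pi)\,(\E_+M_R^2+\E_-M_R^2).
\]
So $\tau_R(\pi)$ does not tend to zero.
\end{proof}

The next lemma is the only step of the analysis that is special to degree four. It uses the familiar comparison of a binary-input channel with an erasure channel.

\begin{lemma}\label{lem:claw}
The claw law satisfies $\tau_R(\chi_s)\le s^R$. In particular $\chi_s$ is non-reconstructible for every $s<1$.
\end{lemma}

\begin{proof}
Under $\chi$, given $\sigma_0=+1$, the triple $(\sigma_1,\sigma_2,\sigma_3)$ is $(+,+,+)$ with probability $2/3$ and $(-,-,-)$ with probability $1/3$. Given $\sigma_0=-1$, it is uniform on the three triples with exactly one plus. On any $k$ of the three coordinates, the total variation distance between these two laws is $0,\,1/3,\,2/3,\,1$ for $k=0,1,2,3$. Under $\chi_s$ it is therefore $sk/3$.

Let $\tau=\tau_R(\chi_s)$. The two laws of level $R$ of a branch can be written as $(1-\tau)L_0+\tau L_\pm$, with probability laws $L_0,L_+,L_-$. Level $R+1$ can thus be sampled as follows. Declare each of the three sub-branches open with probability $\tau$, independently of everything else. Sample a closed sub-branch from $L_0$, and an open one from $L_+$ or $L_-$ according to its initial spin.

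Given the set of open sub-branches, the result depends on $\sigma_0$ only through their spins. If $k$ denotes their number, then
\[
\tau_{R+1}(\chi_s)\le \E[sk/3]=s\tau .
\]
Since $\tau_0=1$, the claim follows.
\end{proof}

From now until the end of the proof of Theorem~\ref{thm:sa} we fix a balanced non-reconstructible law $\pi$ and a number $s_*\in(0,1)$, and we consider $s\in[0,s_*]$. The letter $C$ denotes constants that depend only on $\pi$ and $s_*$.

A \emph{message vector} $m$ assigns a number $m_h\in[-1,1]$ to each half-edge of a $K$-regular graph. The \emph{inputs} of $h$ are the $b$ half-edges $\bar h'$, where $h'\ne h$ is at the same vertex as $h$. Each half-edge is an input of exactly $b$ half-edges. The belief propagation (BP) map $\Phi$ sets $\Phi(m)_h$ equal to the function
\begin{equation}\label{eq:bp}
\varphi(x_1,\dots,x_b)=
\frac{\E_{\pi_s}\bigl[\sigma_0\prod_{i=1}^b(1-x_i\sigma_i)\bigr]}
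{\E_{\pi_s}\bigl[\prod_{i=1}^b(1-x_i\sigma_i)\bigr]}
\end{equation}
of the messages on the inputs of $h$. The denominator is at least $1-s_*$. So $\varphi$ is a symmetric function from $[-1,1]^b$ to $[-1,1]$ whose first and second derivatives are bounded by $C$. With $\theta=-sc$, balance gives
\begin{equation}\label{eq:lin}
\varphi(x,0,\dots,0)=\theta x,\qquad
\Bigl|\varphi(x_1,\dots,x_b)-\theta\sum_i x_i\Bigr|\le C\sum_i x_i^2 .
\end{equation}
By Lemma~\ref{lem:ks} and $c\ge-1/b$,
\begin{equation}\label{eq:theta}
\sqrt b\,|\theta|\le s_*,\qquad b\theta\le s_* .
\end{equation}
The RS solution is the fixed point $m=0$. We write $\|m\|^2=\sum_h m_h^2$. For an edge set $F$, the vector $1_Fm$ agrees with $m$ on the half-edges of $F$ and vanishes elsewhere.

\begin{proposition}[The RS solution is isolated]\label{prop:iso}
There is $q>0$ such that w.h.p.\ the random $K$-regular graph has the following property. For all $s\le s_*$ and all message vectors $m$ with $\|m\|^2\le qN$,
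\[
\|m\|\le C\,\|m-\Phi(m)\|+C\sqrt{\ln N}.
\]
\end{proposition}

A vector of small norm may still have entries of order one, so linearization alone does not prove this. We treat small entries through the spectrum of the graph, and large entries through the fact that their support is almost a forest. Let $(Bm)_h$ be the sum of the messages on the inputs of $h$.

\begin{lemma}\label{lem:linear}
W.h.p., $\|m\|\le C\|m-\theta Bm\|$ for all $m$ and all $s\le s_*$.
\end{lemma}

\begin{proof}
This is the calculation behind the Ihara--Bass formula. Put $f=m-\theta Bm$ and $y_v=\sum_{h\text{ at }v}m_{\bar h}$. If $h$ is at $v$ and $\bar h$ is at $u$, then
\[
m_h=\theta(y_v-m_{\bar h})+f_h,\qquad m_{\bar h}=\theta(y_u-m_h)+f_{\bar h}.
\]
Eliminating $m_h$ gives
\begin{equation}\label{eq:ihara}
(1-\theta^2)\,m_{\bar h}=\theta y_u-\theta^2y_v+f_{\bar h}-\theta f_h .
\end{equation}
Summing over the half-edges $h$ at $v$ yields $\|(1+b\theta^2-\theta A)y\|\le C\|f\|$, where $A$ is the adjacency matrix.

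On constant vectors the symmetric matrix $1+b\theta^2-\theta A$ has eigenvalue $(1-\theta)(1-b\theta)\ge(1-s_*)/2$. By (R3) and (\ref{eq:theta}), its other eigenvalues are at least $(1-s_*)^2-o(1)$. Hence $\|y\|\le C\|f\|$. As $\theta^2\le1/2$, equation (\ref{eq:ihara}) now gives the claim.
\end{proof}

\begin{lemma}\label{lem:forest}
If the edge set $F$ is a forest and $m=1_Fm$, then $\|m\|\le C\|1_F(m-\Phi(m))\|$.
\end{lemma}

\begin{proof}
We first find a scale on which $\varphi$ contracts. Fix $\kappa_0\in(s_*,1)$. By (\ref{eq:lin}), (\ref{eq:theta}) and the Lipschitz bound on $\varphi$, there are $a,\xi\in(0,1)$, independent of $s$, such that
\begin{align*}
|\varphi(x)|&\le\kappa_0\Bigl(\sum_i x_i^2\Bigr)^{1/2} &&\text{if } |x_i|\le a \text{ for all } i,\\
|\varphi(x)|&\le\kappa_0|x_1| &&\text{if } |x_i|\le\xi|x_1| \text{ for all } i\ge2 .
\end{align*}
Choose $\gamma\in(0,1)$ with $a^{-\gamma}<\sqrt{1+\xi^2}$, and put
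\[
\psi(t)=\min\{|t|,\ a^{1-\gamma}|t|^\gamma\}.
\]
On $[-1,1]$ this function is $1$-Lipschitz and increasing in $|t|$. It satisfies $a|t|\le\psi(t)\le a^{1-\gamma}$ and $\psi(\kappa_0t)\le\kappa_0^\gamma\psi(t)$, and it equals $|t|$ for $|t|\le a$. We claim that
\begin{equation}\label{eq:lyap}
\psi(\varphi(x))\le\kappa\Bigl(\sum_i\psi(x_i)^2\Bigr)^{1/2},
\qquad \kappa=\max\Bigl\{\kappa_0^\gamma,\frac{a^{-\gamma}}{\sqrt{1+\xi^2}}\Bigr\}<1 .
\end{equation}
Assume that $|x_1|$ is the largest of the $|x_i|$. If $|x_1|\le a$, the first bound on $\varphi$ gives (\ref{eq:lyap}). If $|x_i|\le\xi|x_1|$ for all $i\ge2$, the second bound gives it. In the remaining case $|x_1|>a$ and some other $|x_i|$ exceeds $\xi a$. Then $\sum_i\psi(x_i)^2\ge a^2(1+\xi^2)$, while $\psi(\varphi(x))\le a^{1-\gamma}$. This proves (\ref{eq:lyap}).

Now root each tree of $F$. Call a half-edge of $F$ \emph{upward} if it sits at the child end of its edge, and \emph{downward} otherwise. Split $m=m^{\uparrow}+m^{\downarrow}$ accordingly, and let $r=1_F(m-\Phi(m))$.

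All inputs in $F$ of an upward half-edge are upward. Moreover, each upward half-edge is an input of at most one upward half-edge. So (\ref{eq:lyap}) and the triangle inequality give
\[
\|\psi(m^\uparrow)\|\le\kappa\|\psi(m^\uparrow)\|+\|r\|,
\]
where $\psi$ acts entrywise. Hence $\|m^\uparrow\|\le C\|r\|$.

A downward half-edge has at most one downward input. By the identity in (\ref{eq:lin}) and the Lipschitz bound,
\[
\|m^\downarrow\|\le\sqrt b\,|\theta|\,\|m^\downarrow\|+C\|m^\uparrow\|+\|r\| .
\]
Together with (\ref{eq:theta}) this gives $\|m^\downarrow\|\le C\|r\|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iso}]
Let $\ell$ be a large integer. The constants $C$ in this proof do not depend on it. Let $W_j$ be the set of edges that carry a message of absolute value greater than $2^{-j}$. Then $\sum_{j\ge0}4^{-j}|W_j|\le2\|m\|^2$. So for some $j\in[\ell,2\ell)$, the threshold $z=2^{-j}$ and the set $W=W_j$ satisfy
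\[
z^2|W|\le 2\|m\|^2/\ell .
\]
Also $|W|\le16^\ell qN$. Apply (R4) with $\xi=16^{-\ell}\le z^2$. If $q$ is small enough in terms of $\ell$, then $W$ contains a forest $F$ with $|W\setminus F|\le z^2|W|+\ln N$.

Put $m'=1_Fm$ and $\Delta=\|m-\Phi(m)\|$. On a half-edge of $F$, the difference between $\Phi(m')$ and $\Phi(m)$ comes from inputs outside $F$. Inputs outside $W$ carry messages of size at most $z$. Inputs in $W\setminus F$ affect at most $2b|W\setminus F|$ half-edges. Therefore
\[
\|1_F(m'-\Phi(m'))\|\le\Delta+Cz\sqrt{|W|}+C\sqrt{|W\setminus F|}.
\]
We apply Lemma~\ref{lem:forest} to $m'$ and add back the edges of $W\setminus F$. This gives
\begin{equation}\label{eq:big}
\|1_Wm\|\le C\bigl(\Delta+\ell^{-1/2}\|m\|+\sqrt{\ln N}\bigr).
\end{equation}
On the other hand, Lemma~\ref{lem:linear} and (\ref{eq:lin}) give
\[
\|m\|\le C\Delta+C\Bigl(\sum_h m_h^4\Bigr)^{1/2}
\le C\bigl(\Delta+2^{-\ell}\|m\|+\|1_Wm\|\bigr).
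\]
Insert (\ref{eq:big}), and fix $\ell$ so large that the coefficient of $\|m\|$ on the right is at most $1/2$.
\end{proof}

\section{Simulated annealing}
\label{sec:sa}

We compare the algorithm with the \emph{planted law} $P_s$. This is the law on pairs $(G,\sigma)$, where $G$ is any pairing of the $KN$ half-edges and $\sigma$ is an orientation of $G$, with weights proportional to $\prod_v\pi_s(\sigma_v)$. Under $P_s$, the law of $\sigma$ given $G$ is $\mu_{G,s}$.

The planted law has a second description. Draw the $N$ patterns independently from $\pi_s$ and condition on the total spin being zero. Then match the positive half-edges uniformly to the negative ones. Since $\pi_s$ has full support and mean zero, the local limit theorem shows that the conditioning event has probability of order $N^{-1/2}$. Thus, for fixed $s,s'\le s_*$,
\begin{equation}\label{eq:ratio}
\ln\frac{P_s(G,\sigma)}{P_{s'}(G,\sigma)}=\sum_v\ln\frac{\pi_s(\sigma_v)}{\pi_{s'}(\sigma_v)}+O(1).
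\end{equation}
We write $\hat\pi$ for the empirical law of the $N$ patterns and $D(\cdot\|\cdot)$ for relative entropy. The $\ell^1$ and $\ell^2$ norms of functions on patterns are denoted by $|\cdot|_1$ and $|\cdot|_2$.

An edge has level $r$ around a vertex $v$ if its nearer endpoint is at distance $r$ from $v$. For $R\ge1$, let $H_v^R$ be the operation that resamples the edges of level less than $R$ from $\mu_{G,s}$, given all other edges. On functions it acts as a conditional expectation. The \emph{belief} $\beta_v^R$ is the law of $\sigma_v$ after this resampling. It depends only on $G$ and on the edges of level $R$. By the tower property,
\begin{equation}\label{eq:tower}
H_v^R\beta_v^r=\beta_v^R\qquad(1\le r\le R).
\end{equation}
We put $Y_R=\frac1N\sum_v|\beta_v^R-\pi_s|_1$.

\begin{lemma}\label{lem:planted}
For every $y>0$ there are $R_0\ge1$ and $c_0>0$ such that, for every $s\le s_*$ and all large $N$,
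\[
P_s(Y_{R_0}>y)\le e^{-c_0N}.
\]
\end{lemma}

\begin{proof}
Consider the tree process of $\pi_s$ with root $o$. The law of the edges of level at most $R$ is proportional to the product of $\pi_s(\sigma_v)$ over the vertices within distance $R$. So $\beta_o^R$ is the conditional law of $\sigma_o$ given level $R$. Given $\sigma_o$ the $K$ branches are independent, so changing $\sigma_o$ changes the law of level $R$ by at most $K\tau_R(\pi_s)$ in total variation. By Bayes' rule and Lemma~\ref{lem:ks},
\[
\E|\beta_o^R-\pi_s|_1\le2K\tau_R(\pi).
\]
Choose $R_0$ for which the right side is at most $y/4$.

Let $\zeta>0$. By Hoeffding's inequality and the second description of $P_s$, we have $|\hat\pi-\pi_s|_1\le\zeta$ outside an event of exponentially small probability. Fix such patterns, and expose the matching near a uniformly chosen vertex. Each half-edge is paired with a uniform unmatched half-edge of opposite spin. So the neighborhood of radius $R_0+1$ can be coupled with the tree process, with failure probability $O_{R_0}(\zeta)+o(1)$. For small $\zeta$ the conditional mean of $Y_{R_0}$ is thus at most $y/2$.

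A transposition in the matching changes $NY_{R_0}$ by $O_{R_0}(1)$. The Azuma--Hoeffding inequality for a uniform permutation now completes the proof. None of the exponential rates depends on $s$.
\end{proof}

The next lemma says that a long stage brings the configuration close to local equilibrium, whatever its starting point.

\begin{lemma}\label{lem:local}
Start from any law of $(G,\sigma)$ with $G$ simple and $K$-regular. Run the heat-bath dynamics of $\mu_{G,s}$ for an independent time that is uniform in $[0,T]$, and let $Q$ be the resulting law. For each vertex $v$, let $X_v$ be a function of $G$ and of the edges of level at most $R$ around $v$, with $|X_v|\le2$ and $H_v^RX_v=0$. Then
\[
\E_Q\Bigl(\frac1N\sum_vX_v\Bigr)^2\le C_R\,(T^{-1/2}+N^{-1}),
\]
where $C_R$ depends only on $R$, $\pi$ and $s_*$.
\end{lemma}

\begin{proof}
It suffices to treat a fixed $G$. Write $\mu=\mu_{G,s}$, and let $\mathcal D(f,f')=\sum_e\E_\mu\operatorname{Cov}_e(f,f')$, where $\operatorname{Cov}_e$ is the covariance given all edges except $e$. Let $f_t$ be the density with respect to $\mu$ at time $t$. Then
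\[
\frac{d}{dt}\E_\mu[f_t\ln f_t]=-\mathcal D(f_t,\ln f_t)\le-4\,\mathcal D(\sqrt{f_t},\sqrt{f_t}).
\]
The initial entropy is at most $CN$, because every orientation has probability at least $e^{-CN}$. The map $f\mapsto\mathcal D(\sqrt f,\sqrt f)$ is convex. So the density $f=\frac1T\int_0^Tf_t\,dt$ of $Q$ satisfies $\mathcal D(\sqrt f,\sqrt f)\le CN/T$.

Let $H=H_v^R$, and let $\Lambda_v$ be the set of edges that it resamples. The conditional law on $\Lambda_v$ is within a factor $C_R$ of the uniform law. It therefore satisfies the Poincar\'e inequality
\[
\E_\mu(\sqrt f-H\sqrt f)^2\le C_R\sum_{e\in\Lambda_v}\E_\mu\operatorname{Var}_e\sqrt f .
\]
By the Cauchy--Schwarz inequality,
\[
d_v:=\E_\mu|f-Hf|\le2\,\E_\mu\bigl|f-(H\sqrt f)^2\bigr|
\le4\bigl(\E_\mu(\sqrt f-H\sqrt f)^2\bigr)^{1/2}.
\]
Each edge lies in at most $C_R$ of the sets $\Lambda_v$. Hence $\frac1N\sum_vd_v\le C_RT^{-1/2}$.

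If $u$ and $v$ are at distance greater than $2R+1$, then $X_u$ does not depend on the edges of $\Lambda_v$. So $H_v^R(X_uX_v)=0$, and $|\E_Q[X_uX_v]|\le4d_v$. There are at most $C_RN$ other pairs $(u,v)$. Summing over all pairs gives the result.
\end{proof}

We now combine these estimates. The error in the next proposition is \emph{linear} in the relative entropy. Concentration alone would give its square root, which is too weak for the iteration that follows.

\begin{proposition}\label{prop:relax}
There is a constant $C_1$ such that for every $\eta>0$ there is $T$ with the following property. Let $s\le s_*$, and let $Q$ be as in Lemma~\ref{lem:local}, with $G$ a uniformly random simple pairing. Then
\[
\E_Q|\hat\pi-\pi_s|_1\le\eta+C_1\frac{D(Q\|P_s)}{N}+o(1).
\]
\end{proposition}

\begin{proof}
Run BP from the sampled configuration: put $m^0_h=\sigma_h$ and $m^{R+1}=\Phi(m^R)$. BP is exact on trees. So at an $(R+1)$-tree-like vertex $v$, the belief of a pattern $\omega$ is
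\[
\beta_v^R(\omega)\ \propto\ \pi_s(\omega)\prod_{h\text{ at }v}\bigl(1-m^R_{\bar h}\,\omega_h\bigr).
\]
The belief is thus a Lipschitz function of the incoming messages, and it equals $\pi_s$ when they vanish. Conversely, dividing the belief by $\pi_s$ and normalizing gives a product law with means $-m^R_{\bar h}$. So the incoming messages are a Lipschitz function of the belief. Let $n_R$ be the number of vertices that are not $(R+2)$-tree-like. With constants independent of $R$, we obtain
\begin{align}
\|m^R\|^2&\le CNY_R+Cn_R, \label{eq:m1}\\
Y_R&\le C\|m^R\|/\sqrt N+Cn_R/N, \label{eq:m2}\\
\|m^R-\Phi(m^R)\|^2&\le C\sum_v|\beta_v^R-\beta_v^{R+1}|_2^2+Cn_R. \label{eq:m3}
\end{align}
By (R1), $\E\, n_R=O(1)$ for fixed $R$.

Take $q$ from Proposition~\ref{prop:iso}. Choose $y>0$ so small that the first term in (\ref{eq:m1}) is at most $qN/2$ when $Y_R\le2y$. Take $R_0$ and $c_0$ from Lemma~\ref{lem:planted}. These choices do not depend on $\eta$. Let $L$ be a large integer. Below, $o_T(1)$ denotes terms that tend to zero as $T\to\infty$ for fixed $L$, uniformly in $N$, $s$ and the initial law.

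\emph{Step 1: an approximate fixed point.} For $R_0\le r<R_0+L$, consider
\[
X_v=|\beta_v^r-\beta_v^{r+1}|_2^2-|\beta_v^r|_2^2+|\beta_v^{r+1}|_2^2
=2\langle\beta_v^{r+1},\beta_v^{r+1}-\beta_v^r\rangle .
\]
By (\ref{eq:tower}), $H_v^{r+1}X_v=0$. We apply Lemma~\ref{lem:local} and sum over $r$. The squared norms of the beliefs telescope, so
\[
\sum_{r=R_0}^{R_0+L-1}\E_Q\frac1N\sum_v|\beta_v^r-\beta_v^{r+1}|_2^2\le1+o_T(1)+o(1).
\]
By (\ref{eq:m3}) there is a non-random $R\in[R_0,R_0+L)$ with
\begin{equation}\label{eq:res}
\E_Q\|m^R-\Phi(m^R)\|^2/N\le C/L+o_T(1)+o(1).
\end{equation}

\emph{Step 2: it is usually near the RS solution.} Every event $\mathcal B$ satisfies the entropy inequality $Q(\mathcal B)\ln(1/P_s(\mathcal B))\le D(Q\|P_s)+\ln2$. By Lemma~\ref{lem:planted},
\[
Q(Y_{R_0}>y)\le \frac{D(Q\|P_s)}{c_0N}+o(1).
\]
Put $F_v=|\beta_v^{R_0}-\pi_s|_1$. By (\ref{eq:tower}) and convexity, $|\beta_v^R-\pi_s|_1\le H_v^RF_v$. Lemma~\ref{lem:local}, applied to $F_v-H_v^RF_v$, then shows that $Y_R\le Y_{R_0}+y$ outside an event of probability $o_T(1)+o(1)$.

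Let $\mathcal A$ be the event that $\|m^R\|^2\le qN$ and that $G$ has the property in Proposition~\ref{prop:iso}. By (\ref{eq:m1}),
\[
Q(\mathcal A^c)\le \frac{D(Q\|P_s)}{c_0N}+o_T(1)+o(1).
\]

\emph{Step 3: conclusion.} On $\mathcal A$ we bound $Y_R$ by (\ref{eq:m2}) and Proposition~\ref{prop:iso}. Off $\mathcal A$ we use $Y_R\le2$. With (\ref{eq:res}) this gives
\[
\E_QY_R\le \frac{C}{\sqrt L}+\frac{2D(Q\|P_s)}{c_0N}+o_T(1)+o(1).
\]
Finally, apply Lemma~\ref{lem:local} to $1_{\{\sigma_v=\omega\}}-\beta_v^R(\omega)$ for each pattern $\omega$. It shows that $\E_Q|\hat\pi-\pi_s|_1\le\E_QY_R+o_T(1)+o(1)$. Take $C_1=2/c_0$, and choose first $L$ and then $T$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sa}]
Take $s_*=1-\varepsilon/8$, so that $|\pi_{s_*}-\pi|_1\le\varepsilon/4$. For a large integer $J$ put $\delta=s_*/J$ and $s_j=j\delta$. Take $T$ from Proposition~\ref{prop:relax} with $\eta=\delta$. For the moment, let the durations $t_1,\dots,t_J$ be independent and uniform in $[0,T]$, and run the algorithm on a uniformly random simple pairing.

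Let $Q_j$ be the law of $(G,\sigma)$ after stage $j$, averaged over the durations, and put
\[
D_j=D(Q_j\|P_{s_j})/N,\qquad E_j=\E_{Q_j}|\hat\pi-\pi_{s_j}|_1 .
\]
The initial law $Q_0$ is $P_0$ conditioned on simplicity, so $D_0=o(1)$. The law of large numbers gives $E_0=o(1)$. Together with Proposition~\ref{prop:relax}, this shows that
\begin{equation}\label{eq:Ej}
E_j\le\delta+C_1D_j+o(1)\qquad(0\le j\le J).
\end{equation}

Stage $j+1$ is a Markov kernel that preserves $P_{s_{j+1}}$; on non-simple pairings we let it do nothing. It cannot increase the relative entropy with respect to this law. So (\ref{eq:ratio}) gives
\[
D_{j+1}\le D_j+\E_{Q_j}\sum_\omega\hat\pi(\omega)\ln\frac{\pi_{s_j}(\omega)}{\pi_{s_{j+1}}(\omega)}+o(1).
\]
The logarithms are bounded by $C\delta$, and $D(\pi_{s_j}\|\pi_{s_{j+1}})\le C\delta^2$. Using (\ref{eq:Ej}), we get
\[
D_{j+1}\le D_j+C\delta^2+C\delta E_j+o(1)\le(1+C\delta)D_j+C\delta^2+o(1).
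\]
Here $C$ does not depend on $J$. Since $J\delta\le1$, iteration gives $D_J\le C\delta+o(1)$, and then $E_J\le C\delta+o(1)$. Fix $J$ so that $E_J\le\varepsilon/4+o(1)$.

It remains to pass to fixed durations and to arbitrary graphs. An update of an edge reads only the adjacent edges. So anything at distance $g$ or more from $v$ can influence the final pattern at $v$ only through a chain of at least $g-2$ successively adjacent edges whose clocks ring in order. The total time is at most $JT$. The probability of such a chain is therefore at most
\begin{equation}\label{eq:speed}
p_g=K\,(2KJT)^{g-2}/(g-2)!\,,
\end{equation}
which tends to zero as $g\to\infty$. In particular, the algorithm is well defined on the infinite $K$-regular tree. Let $\nu_t$ be the law of the final pattern of its root for durations $t=(t_1,\dots,t_J)$. At any vertex $v$ as in the theorem, the law of the final pattern is within $2p_g$ of $\nu_t$ in $\ell^1$.

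By (R1), the mean of $\hat\pi$ given $t$ thus converges to $\nu_t$, uniformly in $t$. Jensen's inequality gives $\E_t|\nu_t-\pi_{s_*}|_1\le\varepsilon/4$. Fix durations $t$ with $|\nu_t-\pi_{s_*}|_1\le\varepsilon/4$, and take $g$ with $2p_g\le\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fvs}]
By Lemma~\ref{lem:claw}, the law $\pi=\chi_{1-\varepsilon/8}$ is non-reconstructible. Apply Theorem~\ref{thm:sa} to it with accuracy $\varepsilon/4$. Increase $g$, if necessary, so that $(1-\varepsilon/4)^g\le\varepsilon/4$. The algorithm is as follows.
\begin{enumerate}
\item[(0)] Raise all degrees of $G$ to four by attaching trees of depth $g$ whose non-leaf vertices have degree four.
\item[(1)] Run simulated annealing on the enlarged graph. Let $\Gamma_0$ be the set of original vertices of out-degree at least two. Discard the attached trees.
\item[(2)] Put each vertex into a set $\Gamma_1$ independently with probability $\varepsilon/4$.
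\item[(3)] In $G-\Gamma_0-\Gamma_1$ each vertex has at most one outgoing edge. Let $\Gamma_2$ be the set of vertices from which these edges can be followed for $g$ steps inside this graph.
\item[(4)] Output $\Gamma=\Gamma_0\cup\Gamma_1\cup\Gamma_2$.
\end{enumerate}
The expected running time is $O_\varepsilon(N)$.

In a graph with all out-degrees at most one, every cycle is a directed cycle. So all cycles of $G-\Gamma_0-\Gamma_1$ lie in $\Gamma_2$, and $\Gamma$ is a FVS. From any vertex of $G-\Gamma$, the outgoing edges lead within $G-\Gamma$ to a terminal vertex in fewer than $g$ steps. Adjacent vertices have the same terminal vertex. This proves (a).

Let $v$ be $g$-tree-like. The law of its pattern is within $\varepsilon/2$ of $\chi$ in $\ell^1$, so $\Pr(v\in\Gamma_0)\le1/3+\varepsilon/4$. Given the orientation, the walk from $v$ in $G-\Gamma_0$ is determined. It never backtracks, so if it lasts $g$ steps it visits more than $g$ distinct vertices. For $v$ to be in $\Gamma_2$, all of them must avoid $\Gamma_1$. Hence $\Pr(v\in\Gamma_2)\le\varepsilon/4$, and $\Pr(v\in\Gamma)\le1/3+3\varepsilon/4$. This proves (b).

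For (c), fact (R1) shows that w.h.p.\ $G$ satisfies $\E[\,|\Gamma|\mid G\,]\le(1/3+3\varepsilon/4+o(1))N$. By (\ref{eq:speed}), the covariance of the events $u\in\Gamma$ and $v\in\Gamma$ tends to zero as the distance between $u$ and $v$ grows, uniformly in $G$. So the variance of $|\Gamma|$ given $G$ is $o(N^2)$, and Chebyshev's inequality completes the proof.
\end{proof}

\section{Conclusion and discussions}
\label{sec:end}

We have shown that on random $4$-regular graphs there is no extensive gap between the minimum FVS and what a linear-time algorithm can find. The reason is Lemma~\ref{lem:claw}. The claw law lies exactly at the critical point of the erasure bound, so every positive temperature is on the non-reconstructible side. Theorem~\ref{thm:sa} turns this static fact into a guarantee for the dynamics.

The result has limits. We have not estimated how the running time grows as $\varepsilon\to0$, and we do not find a FVS of exactly minimum size. We use belief propagation only in the analysis, so the question whether the decimation algorithm of \cite{Zhou} is itself asymptotically optimal remains open.

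For $K\ge5$, the clean-up step still converts any balanced non-reconstructible law $\pi$ into feedback vertex sets of density arbitrarily close to $\pi(\text{out-degree}\ge2)$. We do not claim optimality there. For large $K$ no local algorithm of this kind can be optimal. By a theorem of Rahman \cite{Rahman}, locally constructed sets with finite components have density at most $(1+o(1))\ln K/K$, about half the density of the largest independent set. It would be interesting to know whether four is the last degree in which local algorithms reach the minimum.

\end{document}
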